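# Limits to the Recovery of Local Truth for Ruled Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A good metric may exist at every point and still be impossible to learn. Let $f$ be a density on $\mathbb R^p$ that, on a cube, is bounded, has bounded Hessian, and is affine along the leaves of an unknown foliation by flats of codimension $r$. At each point of a smaller cube, a kernel estimator with the right metric has mean square error $O(n^{-4/(r+4)})$. It is shown that, in the worst case over this class, no estimator of the value at a given point beats $n^{-4/(d+4)}$, up to logarithms, where $d=\min(p,\lfloor 5r/3\rfloor)$. When $p\le 3r/2$ there is no logarithm, and the Euclidean kernel already has the minimax rate.

The loss is local. The integrated error over the smaller cube has minimax rate $n^{-4/(r+4)}$, up to logarithms. This covers Hessians of rank $r$ almost everywhere, whatever their changes of signature. Finally, suppose that in place of a foliation we know that the Hessian has at most $k_+$ positive and $k_-$ negative eigenvalues, with $1\le k=k_++k_-\le p$. Then the pointwise and uniform squared errors on the smaller cube have minimax rate $n^{-4/(k+4)+o(1)}$.

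## 1 Introduction

A kernel estimator has to decide which observations are near the point of interest, and that decision is a choice of metric. Rodríguez [1] computed the best choice from the Hessian of the density. Where the Hessian is definite, the gain over the Euclidean metric is a constant factor. Where it is indefinite, the leading bias cancels and the relative efficiency is infinite. The formulas do not apply on solid regions where the Hessian is singular, which [1] calls *dark spots*. That paper ends by proposing to learn the metric from the data as a remedy for the curse of dimensionality.

Here I ask how far that proposal can be carried. The test case is a density that is affine along a family of disjoint flats. Its Hessian is never definite, and the metric to use is obvious to anyone who knows the flats: stretch the window along them. For someone who has only the data, the answer is that

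> *a metric can be learnable on average and unlearnable at a point.*

### 1.1 What Is Gained and What Is Lost

Let the flats have codimension $r$ in $\mathbb R^p$. We bound the density and its Hessian on a cube and measure errors on a smaller cube. We put no bound on how fast the flats turn. Section 2 gives the exact assumptions. There are three main results.

1. **At a point** (Theorem 3). The ideal metric gives the rate of dimension $r$, but in the worst case every estimator pays for at least $\min(p,\lfloor5r/3\rfloor)$ dimensions, up to logarithms. For lines in $\mathbb R^3$, the ideal error is $O(n^{-2/3})$ and the minimax error has order exactly $n^{-4/7}$, as if the lines were not there.
2. **On average** (Theorem 4). One estimator attains the rate of dimension $r$ in integrated error, up to logarithms. This includes dark spots where the rank is $r$ almost everywhere.
3. **With known signature** (Theorem 5). In a dark spot of known constant signature, the rate of dimension $r$ is attained at all points at once, up to a factor $e^{C\sqrt{\log n}}$.

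The lower bound is a minimax statement, and its densities depend on $n$. It limits the proposal in [1] without contradicting the asymptotics given there for a fixed density.

Optimal metrics go back to Fukunaga and Hostetler [2], and Terrell and Scott [3] studied the faster ideal rates at saddle points. The closest earlier work concerns index models, where the flats are parallel. There, in white noise or regression, an unknown orientation costs only a logarithmic factor; see [4,5] for upper bounds and [6,7] for lower bounds. Lepski and Rebelles [8] find a logarithmic price for an unknown rotation in a density model. Theorem 3 shows that the price becomes a power of $n$ once the flats may turn and $r\ge2$.

Other failures of adaptation are known. Devroye and Lugosi [9] showed that variable bandwidths cannot be tuned optimally in $L^1$, and Cai and Low [10] exhibited pairs of parameter spaces between which adaptation costs a power. In our setting the structure holds at every point, and adaptation succeeds in integrated error. Borrowed tools are credited where they are used.

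## 2 Ruled Densities

We observe $x_1,\dots,x_n$, independent with density $f$, where $n\ge3$. Put
$$U=(-2,2)^p,\qquad Q=[-1,1]^p .$$
The Hessian of $f$ is $H$, and $|E|$ is the volume of a set $E$. Matrix norms are operator norms. The positive constants $c,C$ depend only on $p$ and may change from line to line.

### 2.1 The Model

**Assumption 1.** *$f$ is a probability density on $\mathbb R^p$. On $U$ it is of class $\mathcal C^2$, with $f\le1$ and $\|H\|\le1$.*

Let $1\le r<p$ and $q=p-r$.

**Assumption 2.** *An open set $\Omega\subset U$ with $|U\setminus\Omega|=0$ is partitioned into leaves. Each leaf is the whole intersection of $U$ with an affine subspace of dimension $q$. The direction of the leaf through $x$ is a $\mathcal C^1$ function of $x\in\Omega$, and $f$ is affine on every leaf.*

We call these densities *ruled* and denote their class by $\mathcal R_r$. The leaves depend on $f$ and are unknown.

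### 2.2 The Ideal Metric

With the uniform kernel, choosing a Hilbert norm and a smoothing parameter amounts to choosing an ellipsoid $S$ centered at $z$. The estimator is
$$g_n(z;S)=\frac{\#\{i:x_i\in S\}}{n|S|}.$$

**Theorem 1.** *For every $f\in\mathcal R_r$ and $z\in Q$ there is a nonrandom ellipsoid $S$ such that*
$$E|g_n(z;S)-f(z)|^2\le Cn^{-4/(r+4)}.$$

**Proof:** Through $z$ passes a flat of dimension $q$ along which $f$ is affine in $U$. If $z\notin\Omega$, take a limit of leaves. Use orthonormal coordinates $(y,t)\in\mathbb R^r\times\mathbb R^q$ centered at $z$ in which this flat is $y=0$. Let $S=\{|y|^2/h^2+|t|^2<1\}$ with $h\le1$. On $S$,
$$|f(y,t)-f(0,t)-y\cdot\nabla_yf(0,t)|\le h^2/2 .$$
By symmetry, $f(0,t)$ has average $f(z)$ and the term linear in $y$ has average zero. So the bias is at most $h^2/2$. The variance is at most $1/(n|S|)=C/(nh^r)$. Take $h=n^{-1/(r+4)}$. **Q.E.D.**

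The same computation with a Euclidean ball gives $Cn^{-4/(p+4)}$ under Assumption 1 alone.

### 2.3 Dark Spots Are Ruled

The next fact is classical [11,12]. We include the proof to check the regularity required by Assumption 2.

**Lemma 1.** *If $f$ satisfies Assumption 1 and $H$ has rank $r$ almost everywhere in $U$, then $f\in\mathcal R_r$.*

**Proof:** The set where the rank exceeds $r$ is open and null, hence empty. So $\Omega=\{\operatorname{rank}H=r\}$ is open.

Center coordinates $x=(y,t)$ at a point of $\Omega$, with the kernel of $H$ at that point as the $t$-space. Then $(\xi,t)=(\nabla_yf,t)$ are local $\mathcal C^1$ coordinates. The rank condition gives $\nabla f=(\xi,G(\xi))$. The function $b=f-x\cdot\nabla f$ satisfies
$$db=-\big(y+DG(\xi)^Tt\big)\cdot d\xi .$$
Hence $b$ depends only on $\xi$, and $y=-\nabla b(\xi)-DG(\xi)^Tt$. The inverse coordinate map $X(\xi,t)$ is thus $\mathcal C^1$ and affine in $t$, and we extend it to all $t$.

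Locally, then, the level sets of $\nabla f$ are flats with direction $\ker H$, and this direction is $\mathcal C^1$. Along a segment in $\Omega$ that starts inside one of these flats, the set where $\ker H$ keeps its initial value is open and closed. So $\ker H$ and $\nabla f$ are constant along the segment.

It remains to see that such a segment cannot leave $\Omega$ inside $U$. Suppose that $X(\xi_0,st_1)\in\Omega$ for $0\le s<1$, and that $X(\xi_0,t_1)\in U$. For each $s<1$ we have $\nabla f(X(\xi,st_1))=(\xi,G(\xi))$ for all $\xi$ near $\xi_0$. Therefore
$$H(X(\xi_0,st_1))\,\partial_\xi X(\xi_0,st_1)=\begin{pmatrix}I\\ DG(\xi_0)\end{pmatrix}.$$
Letting $s\to1$ shows that $H$ has rank $r$ at the endpoint too. **Q.E.D.**

A real analytic density attains its largest Hessian rank off a null set, so the lemma applies whenever that rank is $r$. No condition on the signature is involved.

## 3 Some Classic Lower Bounds

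Let $F$ be a $\mathcal C^2$ function on $U$ with $|F|\le6^{-p}/4$ and $\|D^2F\|\le1$. Define
$$f_F=6^{-p}+F\ \text{ on }U,\qquad f_F=6^{-p}-\frac{\int_UF}{6^p-4^p}\ \text{ on }(-3,3)^p\setminus U,$$
and $f_F=0$ elsewhere. This density satisfies Assumption 1 and is at least $6^{-p}/2$ on $(-3,3)^p$. Bounding the Kullback divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(f_F,f_G)\le C\int_U(F-G)^2. \tag{1}$$

We use Le Cam's two point bound in the following form [13, Theorem 2.2]. If $n\,\mathrm{KL}(f_0,f_1)\le K$, then every estimator $T$ satisfies
$$\max_{\theta=0,1}E_{f_\theta}|T-f_\theta(z)|^2\ge\frac{e^{-K}}{16}\,|f_0(z)-f_1(z)|^2. \tag{2}$$

The following standard bound is recorded for comparison with the upper bounds below.

**Theorem 2.** *Let $1\le k=k_++k_-\le p$. Consider the densities under Assumption 1 that depend in $U$ on only $k$ coordinates, and whose Hessian there has exactly $k_+$ positive and $k_-$ negative eigenvalues. Their minimax mean square error at any $z\in Q$, and their minimax mean integrated square error on $Q$, are at least $cn^{-4/(k+4)}$.*

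**Proof:** Let $y$ be the first $k$ coordinates and $h=n^{-1/(k+4)}$. Start from $F=c\sum_j\pm y_j^2$ with the required signs. Add any subset of a family of order $h^{-k}$ disjoint smooth bumps $c'h^2\phi((y-y_i)/h)$ in $[-1,1]^k$. If $c'$ is small compared with $c$, the signature is unchanged.

By (1), switching one bump gives $n\,\mathrm{KL}\le1$ for small $c'$. Each bump has squared $L^2(Q)$ norm of order $h^{4+k}$. Assouad's lemma [13, Theorem 2.12] bounds the integrated error below by $ch^{-k}h^{4+k}=ch^4$. A single bump centered at $z$, together with (2), gives the pointwise bound. **Q.E.D.**

## 4 Hiding the Metric

When the leaves are parallel and fixed, a change of $f$ at one point is carried along a whole leaf, where many observations see it. We will instead keep the value on each leaf and move the leaves. If they twist properly, then far from $z$ the motion is almost tangent to the level sets of $f$, and it is almost invisible.

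### 4.1 A Matrix Pencil

Affine families of nonsingular matrices are the usual source of fibrations by flats [14]. We need a family with one extra property: an entry of the inverse must equal the reciprocal of the determinant.

**Lemma 2.** *Let $s$ be an integer with $0\le s\le2r/3$, and let $\ell=\max(0,2s-r)$. There are an $r\times r$ matrix $P(t)$, affine in $t\in\mathbb R^s$, and unit vectors $e,v$, such that $\det P(0)=1$ and, for all $t$,*
$$\det P(t)\ge1,\qquad\|P(t)^{-1}\|\le r,\qquad e^TP(t)^{-1}v=\frac1{\det P(t)}. \tag{3}$$
*Moreover, for $T\ge2$,*
$$\int_{[-T,T]^s}\frac{dt}{\det P(t)}\le C(\log T)^\ell. \tag{4}$$

**Proof:** Put $m=r-s$, so that $m\ge1$ and $s\le2m$. Choose $j_1,\dots,j_m\in\{0,1,2\}$ with sum $s$, exactly $\ell$ of them equal to $2$. Split $t$ into pieces $t_i\in\mathbb R^{j_i}$ and define
$$B_i=\begin{pmatrix}1&t_i^T\\-t_i&I_{j_i}\end{pmatrix}.$$
This is the identity plus a skew matrix, so $\|B_i^{-1}\|\le1$. Also
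$$\det B_i=1+|t_i|^2,\qquad (B_i^{-1})_{11}=\frac1{1+|t_i|^2}.$$

The matrix $B=\operatorname{diag}(B_1,\dots,B_m)$ has size $m+s=r$. Let $e_i$ be the first coordinate vector of block $i$, and put
$$N=\sum_{i<m}e_{i+1}e_i^T,\qquad P=B-N,\qquad v=e_1,\qquad e=e_m .$$
Since $P$ is block triangular, $\det P=\prod_i(1+|t_i|^2)$ and
$$P^{-1}=\sum_{i=0}^{m-1}(B^{-1}N)^iB^{-1}.$$
Each term has norm at most one. Only the last term connects block $1$ to block $m$, and it gives $e^TP^{-1}v=\prod_i(B_i^{-1})_{11}$. This proves (3).

The integral in (4) factors over the blocks. A block with $j_i=1$ contributes at most $\pi$, and one with $j_i=2$ contributes at most $C\log T$. **Q.E.D.**

### 4.2 Two Rulings That Look Alike

**Lemma 3.** *There are smooth functions $F_0,F_1$ of $(y,t)\in\mathbb R^r\times\mathbb R^s$ with the following properties. They and their first two derivatives are bounded by $C$. Each is constant on the leaves of a smooth foliation of $\mathbb R^{r+s}$ by flats of codimension $r$. They differ by at least $c$ at some point $(y_*,0)$, and for every $t$,*
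$$\int_{\mathbb R^r}|F_0(y,t)-F_1(y,t)|^2\,dy\le\frac C{\det P(t)}. \tag{5}$$

**Proof:** Fix a smooth, compactly supported $\Phi$ on $\mathbb R^r$ with $\Phi(w)=e\cdot w$ for $|w|\le2$. Fix a smooth $\chi$ supported in $|w|<1$, with
$$\chi(0)>0,\qquad|\chi|\le1/r,\qquad|\nabla\chi|\le1/(2r).$$
For $\theta\in\{0,1\}$ consider the equation
$$y=P(t)w+\theta\chi(w)v. \tag{6}$$
By (3), the map $w\mapsto P^{-1}y-\theta\chi(w)P^{-1}v$ is a contraction. So (6) has a unique solution $w_\theta(y,t)$. The derivative of the right side of (6) with respect to $w$ is
$$A=P\,\big(I+\theta P^{-1}v\,\nabla\chi^T\big),$$
and it satisfies
$$\|A^{-1}\|\le2r,\qquad 0<\det A\le\tfrac32\det P. \tag{7}$$
Thus $w_\theta$ is smooth. For fixed $w$, equation (6) is affine in $(y,t)$, so the level sets of $w_\theta$ form a smooth foliation by flats of codimension $r$. Define $F_\theta=\Phi(w_\theta)$.

Consider the map $(w,y,t)\mapsto P(t)w+\theta\chi(w)v-y$ for $w$ in the support of $\Phi$. Its first derivatives in $(y,t)$ and all its second derivatives are bounded uniformly in $t$, because $P$ is affine. Implicit differentiation and (7) then bound the first two derivatives of $w_\theta$ there. The bounds on $F_\theta$ follow.

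To compare the two functions, observe that
$$w_0=w_1+\chi(w_1)P^{-1}v .$$
If $\chi(w_1)=0$, then $w_0=w_1$. Otherwise $|w_1|<1$ and $|w_0|<2$, so both lie where $\Phi$ is linear. In either case (3) gives
$$F_0-F_1=\chi(w_1)\,e^TP^{-1}v=\frac{\chi(w_1)}{\det P(t)}. \tag{8}$$
At $y_*=\chi(0)v$ and $t=0$ we have $w_1=0$, so the difference is $\chi(0)$. Finally, square (8) and change variables from $y$ to $w_1$. By (7) the Jacobian cancels only one of the two powers of $\det P$, which gives (5). **Q.E.D.**

### 4.3 The Lower Bound

**Theorem 3.** *Let $1\le r<p$, $d=\min(p,\lfloor5r/3\rfloor)$ and $\ell=\max(0,2d-3r)$. For every $z\in Q$ and every estimator $T$,*
$$\sup_{f\in\mathcal R_r}E|T-f(z)|^2\ge c\,\big(n\log^\ell n\big)^{-4/(d+4)}. \tag{9}$$
*In particular, if $p\le3r/2$ the minimax error has order exactly $n^{-4/(p+4)}$, and the Euclidean kernel attains it.*

**Proof:** Apply Lemmas 2 and 3 with $s=d-r$. Write $x-z=(y,t,t')\in\mathbb R^r\times\mathbb R^s\times\mathbb R^{p-d}$. For $0<h\le1$ put
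$$G_\theta(x)=c\,h^2F_\theta(y_*+y/h,\;t/h).$$
For small $c$, the densities $f_{G_\theta}$ of Section 3 belong to $\mathcal R_r$, with $\Omega=U$. Their values at $z$ differ by at least $ch^2$. By (5) and (4),
$$\int_U(G_0-G_1)^2\le Ch^{4+r+s}\int_{[-3/h,3/h]^s}\frac{dt}{\det P(t)}\le Ch^{4+d}\log^\ell(3/h).$$
Take $h=(n\log^\ell n)^{-1/(d+4)}$. Then (1) gives $n\,\mathrm{KL}\le C$, and (2) gives (9).

If $p\le3r/2$, then $d=p$ and $\ell=0$. The matching upper bound was noted after Theorem 1. **Q.E.D.**

The last assertion covers foliations by lines in every dimension $p\ge3$.

## 5 The Truth on Average

We now show that the same class is no harder than an $r$-dimensional one in integrated error, apart from logarithms. The reason is that few leaves are needed to describe a ruled density.

### 5.1 A Few Leaves Pass Near Every Point

Fix a point of $\Omega$ and center orthonormal coordinates $(y,t)$ there, so that its leaf is $y=0$. The nearby leaves are parametrized by
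$$X(y,t)=(y+V(y)t,\;t),$$
where $V$ is $\mathcal C^1$ and $V(0)=0$. Since leaves are disjoint, $X$ is injective on $X^{-1}(U)$. Its Jacobian $J_y(t)$ is a polynomial of degree at most $r$ in $t$.

This polynomial is positive on the leaf. Indeed $J_y(0)=1$. Also, sending a point to the intersection of its flat with $\{t=0\}$ is a $\mathcal C^1$ local left inverse of $X(\cdot,t)$, so $J_y$ cannot vanish there.

A polynomial Jacobian prevents a bundle of leaves from being wide in one place and narrow everywhere else. Katz and Rogers [15] use the same device for families of tubes.

**Lemma 4.** *Let $f\in\mathcal R_r$ and $0<h\le1/4$. There are at most $Ch^{-r}\log(1/h)$ leaves such that every point of $Q$ is within $2h$ of one of them.*

**Proof:** Let $B$ be an open ball of radius $h$ centered in $Q$, and let $W(B)$ be the union of the leaves that meet it. Suppose that a leaf $\Lambda$ meets $B$ at $x'$. The disc $D\subset\Lambda$ of radius $1/2$ about $x'$ lies in $U$ and contains $\Lambda\cap B$. All norms on polynomials of degree at most $r$ on this disc are equivalent, so
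$$\int_{\Lambda\cap B}J_y\le Ch^q\sup_DJ_y\le Ch^q\int_\Lambda J_y .$$
On a given leaf, surface measure is a constant multiple of $dt$, so the outer inequality also holds for $dt$.

Cover $\Omega$ by countably many charts $X$, and delete from each chart the leaves that belong to earlier ones. Integrate the inequality over those $y$ whose leaves meet $B$, change variables, and sum over the charts. We obtain
$$|B|=|B\cap\Omega|\le Ch^q\,|W(B)|,$$
that is, $|W(B)|\ge ch^r$.

Now choose $Ch^{-p}$ such balls so that every point of $Q$ is within $h$ of a center. Draw $m$ independent uniform points of $U$. The probability that some $W(B)$ contains none of them is at most $Ch^{-p}e^{-cmh^r}$. This is less than one for some $m\le Ch^{-r}\log(1/h)$. The leaves through a successful sample meet every ball. **Q.E.D.**

### 5.2 Counting Ruled Densities

**Lemma 5.** *For $0<\delta\le1/16$, the class $\mathcal R_r$ has a $C\delta$-net $\mathcal G\subset\mathcal R_r$ for the uniform norm on $Q$ with*
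$$\log\#\mathcal G\le C\delta^{-r/2}\log^2(1/\delta).$$

**Proof:** Put $h=\sqrt\delta$. For a leaf $\Lambda$, let $\pi$ be the orthogonal projection onto its flat. For $x\in Q$ with $|x-\pi x|\le2h$ define
$$T_\Lambda(x)=f(\pi x)+\nabla f(\pi x)\cdot(x-\pi x).$$
Then $|f(x)-T_\Lambda(x)|\le2\delta$.

We claim that $T_\Lambda$ is a rational function of bounded degree. In a chart centered on $\Lambda$ we have $f(X(y,t))=b_0(y)+\sum_jt_jb_j(y)$, with $\mathcal C^1$ coefficients. Let $V_j$ be the columns of $V$. Differentiating at $y=0$ gives
$$\Big(I+\sum_jt_jDV_j(0)\Big)^T\nabla_yf(0,t)=\nabla b_0(0)+\sum_jt_j\nabla b_j(0).$$
By Cramer's rule, $T_\Lambda=N/D$ for polynomials $N,D$ on $\mathbb R^p$ of degree at most $r+1$. Here $D=J_0$ is positive at the points under consideration.

Fix a $\delta$-net $\Gamma$ of $Q$ with at most $C\delta^{-p}$ points. The *record* of $\Lambda$ lists the points $x\in\Gamma$ with $|x-\pi x|\le2h$, together with the integers $\lfloor T_\Lambda(x)/\delta\rfloor$. It is determined by the signs of
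$$|x-\pi x|^2-4\delta\quad\text{and}\quad N(x)-i\delta D(x),\qquad x\in\Gamma,\ \ |i|\le\delta^{-1}+3 .$$
These are at most $C\delta^{-p-1}$ linear functionals of the coefficients of three polynomials of bounded degree. A family of $M$ linear functionals on $\mathbb R^K$ has at most $(2M+1)^K$ sign vectors, by the usual count of the faces of a hyperplane arrangement. So there are at most $\delta^{-C}$ possible records, over all leaves of all densities in $\mathcal R_r$.

Assign to each $f$ the list of records of the leaves from Lemma 4. The logarithm of the number of lists is at most $C\delta^{-r/2}\log^2(1/\delta)$. Two densities with the same list differ by at most $5\delta$ on $\Gamma$. Assumption 1 gives $|\nabla f|\le3/2$ on $Q$, so they differ by at most $C\delta$ on $Q$. Keep one density for each list that occurs. **Q.E.D.**

**Theorem 4.** *For $1\le r<p$,*
$$c\,n^{-4/(r+4)}\le\inf_{f_n}\sup_{f\in\mathcal R_r}E\int_Q|f_n-f|^2\le C\Big(\frac{\log^2n}{n}\Big)^{4/(r+4)} .$$
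*The same bounds hold for the densities under Assumption 1 whose Hessian has rank $r$ almost everywhere in $U$.*

**Proof:** The lower bounds follow from Theorem 2. By Lemma 1 it suffices to prove the upper bound on $\mathcal R_r$, and we may assume that $n$ is large.

Write $\|\cdot\|$ for the norm of $L^2(Q)$. Let $f_n$ minimize
$$\|g\|^2-\frac2n\sum_ig(x_i)1_Q(x_i)$$
over the net $\mathcal G$, and let $g_*\in\mathcal G$ be within $C\delta$ of $f$. The variable $((g-g_*)1_Q)(x_i)$ is bounded by one and has variance at most $\|g-g_*\|^2$. Let $Z_g$ be its centered sample mean. By Bernstein's inequality, with probability at least $1-e^{-u}$,
$$Z_g\le\tfrac18\|g-g_*\|^2+C(\log\#\mathcal G+u)/n\quad\text{for all }g\in\mathcal G .$$
The definition of $f_n$ gives $\|f_n-f\|^2\le\|g_*-f\|^2+2Z_{f_n}$. On the above event, therefore,
$$\|f_n-f\|^2\le3\|g_*-f\|^2+C(\log\#\mathcal G+u)/n .$$
Integrate over $u$ and take $\delta=(\log^2n/n)^{2/(r+4)}$. **Q.E.D.**

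## 6 The Truth at Every Point When the Signature Is Known

Theorems 3 and 4 together show that a small net does not guarantee good estimates at a point. Knowledge of the signature supplies what is missing.

Let $\mathcal S(k_+,k_-)$ be the class of densities under Assumption 1 whose Hessian has, throughout $U$, at most $k_+$ positive and at most $k_-$ negative eigenvalues. Suppose that $1\le k=k_++k_-\le p$. The eigenvectors are unrestricted and the rank may vary.

The first step is an elementary form of the comparison principle for Hessian eigenvalue equations [16,17].

**Lemma 6.** *Let $K\subset U$ be a closed cube with sides parallel to the axes, and let $0<\delta\le1$. There is a set $\Gamma\subset K$ of at most $C\delta^{-k/2}$ points such that, for all $f,g\in\mathcal S(k_+,k_-)$,*
$$\sup_K|f-g|\le\max_\Gamma|f-g|+\delta .$$
*Translating $K$ within $U$ translates $\Gamma$.*

**Proof:** Put $u=f-g$. At each point, $D^2f\ge0$ on a subspace of codimension at most $k_-$, and $D^2g\le0$ on a subspace of codimension at most $k_+$. So $D^2u\ge0$ on a subspace of codimension at most $k$. Hence $u+\epsilon|x|^2$ has no local maximum in the relative interior of a face of dimension greater than $k$. Let $\epsilon\to0$ and repeat the argument for $-u$. It follows that $|u|$ attains its maximum on a face of dimension $k$.

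On each such face take a regular grid, including the boundary, with mesh at most $\sqrt{\delta/k}$. Since $\|D^2u\|\le2$, multilinear interpolation from this grid has error at most $\delta$. **Q.E.D.**

We cannot observe $f$ on this grid. We use the lemma instead to count the ways in which a preliminary estimate can be wrong. An estimate that is wrong on a small set has few possible corrections, and fresh data can choose among them. The counting is in the spirit of list decoding [18], and the choice uses the sets of Yatracos [19].

**Theorem 5.** *Let $k_+,k_-$ be known, with $1\le k=k_++k_-\le p$. There is an estimator $f_n$ such that*
$$\sup_{f\in\mathcal S(k_+,k_-)}E\sup_{z\in Q}|f_n(z)-f(z)|^2\le e^{C\sqrt{\log n}}\,n^{-4/(k+4)} .$$
*The exponent of $n$ cannot be improved, even at a single point of $Q$.*

**Proof:** The last assertion is Theorem 2. For the first we may assume that $n$ is large. Put
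$$L=\log n,\quad\delta=n^{-2/(k+4)},\quad J=\lfloor\sqrt L\rfloor+1,\quad\tau_j=15^je^{\sqrt L}\delta,\quad M_j=ne^{-j\sqrt L}.$$
Then $n\delta^2=\delta^{-k/2}$, $M_j\ge1$ for $j<J$, and $M_J<1$. Also $2\delta\le\tau_j\le1/3$ for $j\le J$. Split the data into $J$ blocks of size $n'=\lfloor n/J\rfloor$.

*Random grids.* For $0\le j\le J+1$ let $Q_j$ be the centered cube of half side $\frac32-\frac j{2J+2}$, so that $Q_{J+1}=Q$. Apply Lemma 6 to the cube midway between $Q_j$ and $Q_{j+1}$. Translate it by a uniform vector in $[-\eta,\eta]^p$, where $\eta=1/(4J+4)$. The translated cube contains $Q_{j+1}$ and lies in $Q_j$. Its grid $\Gamma$ satisfies
$$\sup_{Q_{j+1}}|f-g|\le\max_\Gamma|f-g|+\delta,\qquad E\,\#(\Gamma\cap A)\le B|A| \tag{10}$$
for all $f,g$ in the class and all Borel sets $A$. Here $B=CJ^p\delta^{-k/2}$, and $\#\Gamma\le B\le3^{-p}n$.

Fix a sequence in the class that is dense for the uniform norm on $Q_0$. We select terms $g_0,\dots,g_J$ of this sequence so that, with high probability,
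$$B|E_j|\le M_j,\qquad\text{where }E_j=\{x\in Q_j:|f-g_j|>\tau_j\}. \tag{11}$$
Any $g_0$ satisfies (11). Suppose that (11) holds for some $j<J$, and condition on the past.

*The list.* Draw $n$ independent random grids. By (10) and Markov's inequality, with probability at least $1-2^{-n}$ one of them has at most $2M_j$ points in $E_j$. Call such a grid good.

On each grid consider all integer valued functions $\sigma$ with $|\sigma|\le n$ and at most $2M_j$ nonzero values. For each $\sigma$, put in a list the first term $g$ of the dense sequence, if there is one, such that
$$|g-g_j-\tau_j\sigma|\le\tau_j+\delta\quad\text{on that grid}.$$
The list has at most $n(1+2n^2)^{2M_j}\le n^{7M_j}$ members.

On a good grid, take $\sigma=0$ outside $E_j$, and let $\sigma$ be the nearest integer to $(f-g_j)/\tau_j$ on $E_j$. Then $|f-g_j-\tau_j\sigma|\le\tau_j$ on the grid. By density this $\sigma$ contributes a member $g_*$ to the list, and (10) gives
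$$|g_*-f|\le2\tau_j+2\delta\le\rho:=3\tau_j\quad\text{on }Q_{j+1}.$$

*The choice.* For members $g,g'$ of the list put
$$A(g,g')=\{x\in Q_{j+1}:g-g'>4\rho\}.$$
Call this set large if its volume is at least $\nu=M_{j+1}/(2B)$. Let $\mu$ be the empirical distribution of a fresh block of data. For a large set $A$, Bernstein's inequality gives
$$\Pr\Big(\Big|\mu(A)-\int_Af\Big|>\rho|A|\Big)\le2e^{-n'\rho^2\nu/3}.$$
For large $n$ the exponent satisfies
$$n'\rho^2\nu/3\ge cM_j\,e^{\sqrt L}J^{-p-1}\ge20M_jL .$$
There are at most $n^{14M_j}$ sets. So, with probability at least $1-2n^{-6}$, none of these deviations occurs.

Let $g_{j+1}$ be the first member $g$ of the list with $|\mu(A)-\int_Ag|\le2\rho|A|$ for every large $A$. If there is none, keep $g_j$. On the events above $g_*$ qualifies, and therefore
$$\Big|\int_A(g_{j+1}-g_*)\Big|\le4\rho|A|\quad\text{for every large }A .$$
Consequently neither $A(g_{j+1},g_*)$ nor $A(g_*,g_{j+1})$ is large. On the rest of $Q_{j+1}$ we have $|g_{j+1}-f|\le5\rho=\tau_{j+1}$. Hence $|E_{j+1}|\le2\nu$, which is (11) for $j+1$.

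*The last step.* At the end $B|E_J|<1$. By (10), some translate of the last grid misses $E_J$ altogether. Therefore
$$\sup_Q|g_J-f|\le\tau_J+\delta\le e^{C\sqrt L}\delta .$$
The total probability of failure is at most $J(2^{-n}+2n^{-6})$, and the error never exceeds one. Let $f_n$ be the average of $g_J$ over the random grids. Jensen's inequality finishes the proof. **Q.E.D.**

## 7 Relative Efficiencies

Compare an arbitrary estimator of $f(z)$ with the ideal kernel estimator of Theorem 1. By Theorem 3, for some $f\in\mathcal R_r$ the ratio of their mean square errors is at least
$$c\,n^{\frac4{r+4}-\frac4{d+4}}\,(\log n)^{-\frac{4\ell}{d+4}} .$$
This grows like a power of $n$ whenever $2\le r<p$. It applies in particular to every rule that estimates the Hessian and then builds a metric from it.

The loss is nevertheless limited. The Hessian of a ruled density vanishes, as a quadratic form, on a subspace of codimension $r$. So it has at most $r$ eigenvalues of each sign, on $\Omega$ and by continuity on $U$. If $2r\le p$, Theorem 5 applies with $k_+=k_-=r$. Otherwise we use the Euclidean kernel. Up to factors $n^{o(1)}$, the minimax error at a point therefore lies between the rates of dimensions
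$$\min(p,\lfloor5r/3\rfloor)\qquad\text{and}\qquad\min(p,2r).$$
These agree when $p\le5r/3$. The integrated error has the rate of dimension $r$ for every $p>r$.

## 8 An Example: Hyperboloids and Cones

In $\mathbb R^3$ the lower bound can be seen directly. Let $\Psi$ be smooth with compact support and $\Psi(u)=u$ on $[0,2]$. For $(y,t)\in\mathbb R^2\times\mathbb R$ and $a\in\{1,2\}$ put
$$F_a(y,t)=\Psi\Big(\frac{|y|^2}{a^2+t^2}\Big).$$
Let $w^\perp$ be $w$ rotated through a right angle. The lines $y=aw+tw^\perp$ foliate space, and $F_a$ is constant on each of them. They rule hyperboloids of one sheet. For each value of $|w|$, the hyperboloids for $a=1$ and $a=2$ have the same asymptotic cone but different waists.

Both functions have bounded Hessians. At height $t$ their difference is at most $C/(1+t^2)$, and it is supported on an area at most $C(1+t^2)$. So $F_1-F_2$ is square integrable over $\mathbb R^3$. At $y=(1,0)$, $t=0$ their values are $1$ and $1/4$, and their Hessians are
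$$\operatorname{diag}(2,2,-2)\qquad\text{and}\qquad\operatorname{diag}\big(\tfrac12,\tfrac12,-\tfrac18\big).$$

Rescale about this point as in Theorem 3, with $h=n^{-1/7}$. The two densities have nonsingular indefinite Hessians at $z$ that do not depend on $n$. This is the case of infinite relative efficiency in [1]. Each density has an ideal metric with error $O(n^{-2/3})$ at every point of $Q$. Yet every estimator has error at least $cn^{-4/7}$ at $z$ for one of the two.

The radial dark spots of [1] behave differently. Suppose that $p\ge2$ and $f(x)=\alpha\|x-\mu\|+\beta$ on $U$, for a Hilbert norm, with $\alpha\ne0$, $\mu\notin\overline U$, and Assumption 1 in force. The Hessian is semidefinite of rank $p-1$. Given only the sign of $\alpha$, Theorem 5 recovers $f$ uniformly on $Q$ with squared error at most $n^{-4/(p+3)+o(1)}$. It does the same for every density of that signature under Assumption 1, radial or not.

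## 9 Conclusions

The efficiency of an ideal metric can overstate by a power of $n$ what is uniformly attainable from data. For ruled densities with $p\le3r/2$, the entire gain in rate disappears at a point, although it survives in integrated error up to logarithms. For dark spots of known constant signature it also survives at every point of the inner cube, up to $n^{o(1)}$.

Several questions remain open. For $p>5r/3$, I have not closed the gap between the two pointwise bounds. For dark spots whose signature changes or is unknown, the rate of dimension $r$ is proved here only for integrated error, and only when the rank is $r$ almost everywhere. Finally, the estimators of Theorems 4 and 5 search very large lists, and I make no claim that they can be computed efficiently.
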